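# THE LIMITS OF DOUBLE DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

## UNDECIDABLE TERMINATION AND SUBLINEAR CONVERGENCE ON FIXED LINEAR PROGRAMMES

Résumé. — *On étudie la double décomposition de Pigot et Kronsjö, les programmes maîtres et le sous-problème commun étant résolus exactement. Pour un certain programme linéaire fixe, l'arrêt de la méthode en fonction du point de départ est indécidable, quel que soit l'ordre des itérations. Sans sous-problème commun, l'arrêt est décidable si les prix et les quantités sont bornés, l'ordre des itérations calculable et les solutions des maîtres uniques. Enfin, sur un certain jeu matriciel fixe, la version parallèle peut demander de l'ordre de $1/(\varepsilon\log^2(1/\varepsilon))$ itérations pour atteindre la précision $\varepsilon$.*

Kronsjö¹, extending a method of Pigot², lets a primal master set prices and a dual master set quantities for a common subproblem, and announces convergence in finitely many iterations. His argument shows that one master can always receive a new column until the optimum is reached. These columns, however, are not drawn from a finite set. The present paper asks what can be guaranteed in place of finiteness, when the masters and the subproblem are solved exactly. It proves:

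i) that on **one fixed linear programme it is undecidable** from which starting points the process terminates. This holds for simultaneous and sequential iterations alike, and the infinite runs constructed involve no ties (section 3);

ii) that **the common subproblem is responsible**. Without it, for bounded prices and quantities and a computable schedule, termination is decidable for runs without ties (section 4);

iii) that **a geometric rate of convergence cannot be guaranteed either**, even with constants depending on the programme. On one fixed $28\times28$ matrix game, a run of the simultaneous process without ties needs $\Theta\big(1/(\varepsilon\log^2(1/\varepsilon))\big)$ iterations to reach accuracy $\varepsilon$ (section 5).

The methods of Dantzig–Wolfe and Benders³, which the process combines, are each finite. Cross decomposition⁴ uses larger subproblems, and Cox⁵ couples a common subproblem to a different coordinating algorithm. The results do not concern those schemes.

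The nearest precedents for i) encode computations in the path of the simplex method or of Wolfe's method⁶. Those algorithms are finite, and the conclusions are NP- or PSPACE-hardness. Undecidability is known for replicator dynamics in matrix games⁷.

Without a subproblem, the simultaneous process is the Range of Skill algorithm of Zinkevich, Bowling and Burch⁸, who bound its iterations by a parameter of the game. Hansen, Miltersen and Sørensen⁹ bound that parameter from below, which does not bound the iterations from below. The iteration bounds of Klein and Young for Dantzig–Wolfe methods, and of Zhang and Sandholm for the double oracle method¹⁰, use instances of growing size. In iii) the instance is fixed, and the work is exponential in the number of digits required.

¹ T. O. M. KRONSJÖ, Centralization and decentralization of decision making, *R.I.R.O.* 2, no. 10 (1968), 73–113.
² D. PIGOT, Double décomposition d'un programme linéaire, *Actes de la 3e Conférence Internationale de Recherche Opérationnelle*, Dunod, 1964, 72–78.
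³ G. B. DANTZIG and P. WOLFE, *Operations Research* 8 (1960); J. F. BENDERS, *Numerische Mathematik* 4 (1962).
⁴ T. J. VAN ROY, *Mathematical Programming* 25 (1983); K. HOLMBERG, *ibid.* 47 (1990).
⁵ B. A. COX, arXiv:2003.01562.
⁶ Y. DISSER and M. SKUTELLA, arXiv:1311.5935; I. ADLER, C. PAPADIMITRIOU and A. RUBINSTEIN, arXiv:1404.3320; J. FEARNLEY and R. SAVANI, STOC 2015; Y. DISSER and N. MOSIS, arXiv:2611.12680.
⁷ G. P. ANDRADE, R. FRONGILLO and G. PILIOURAS, arXiv:2202.11871.
⁸ M. ZINKEVICH, M. BOWLING and N. BURCH, A new algorithm for generating equilibria in massive zero-sum games, AAAI 2007.
⁹ T. D. HANSEN, P. B. MILTERSEN and T. B. SØRENSEN, On Range of Skill, AAAI 2008.
¹⁰ P. KLEIN and N. E. YOUNG, arXiv:cs/0205046; B. H. ZHANG and T. SANDHOLM, IJCAI 2024.

## 0. THE PROBLEM

Consider, with rational data,

$$\operatorname{Min}\{Ax+By+Cz \mid Hx+Ky+Lz\ge P,\ \ Dy+Mz\ge Q,\ \ Nz\ge R,\ \ x,y,z\ge0\}.\tag{1}$$

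Prices range over $S=\{s\ge0\mid sH\le A\}$ and quantities over $Z=\{z\ge0\mid Nz\ge R\}$. Put

$$\phi(s,z)=Cz+s(P-Lz)+\operatorname{Min}\{(B-sK)y\mid Dy\ge Q-Mz,\ y\ge0\}.\tag{2}$$

The minimization in (2) is the *common subproblem*. Throughout, $S$ and $Z$ are nonempty and bounded, and the optimal primal and dual solutions $y,u$ of the subproblem exist and are uniformly bounded on $S\times Z$.

Written in terms of their multipliers, the two masters are

$$f=\max_{s\in S}\min_i\{By^i+Cz^i+s(P-Ky^i-Lz^i)\},$$
$$h=\min_{z\in Z}\max_j\{Cz+s^j(P-Lz)+u^j(Q-Mz)\}.$$

The optimal value of (1) lies between $h$ and $f$.

An *iteration* finds basic optimal solutions $y,u$ at the current pair $(s,z)$. The primal column $(y,z)$ is *admissible* if $\phi<f$, and the dual column $(s,u)$ if $\phi>h$. These are Kronsjö's tests $\mathrm df'''>0$ and $\mathrm dh'''>0$, and at least one holds while $f>h$. A *schedule* enters one or both admissible columns; the *simultaneous* schedule enters all of them. Each master that receives a column is solved to optimality and supplies a new $s$ or $z$.

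The first iteration, at a given pair in $S\times Z$, enters both columns. No column is deleted. The process stops when $f-h\le\varepsilon$, and $\varepsilon=0$ until section 5.

Kronsjö also introduces large upper bounds and costly artificial variables. These have no effect once the bounds exceed a constant depending on the data. For the subproblem this follows from complementary slackness. In the masters they replace $sH\le A$ and $Nz\ge R$ by linear penalties on a box. The affine functions above have a common Lipschitz constant, and the distance to a nonempty polyhedron is at most a constant times the violation of its constraints¹¹. Large penalties therefore give the same solutions.

It is convenient to treat $S$ and $Z$ alike, as two *sides*, with payoffs $\pi(s,z)=\phi(s,z)=-\pi(z,s)$. Each master then maximizes the minimum of some affine functions, its *cuts*. The *values* of the masters are $f$ and $-h$, and their *solutions* are the maximizers $s$ and $z$. **A side may receive a cut exactly when the payoff of its current point is below its value.** In particular, no cut is entered twice.

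¹¹ A. J. HOFFMAN, *J. Res. Nat. Bur. Standards* 49 (1952), 263–265.

## 1. PROGRAMMES ASSEMBLED FROM PIECES

Let $X_i$ be finitely many rational polytopes in nonnegative orthants, called *pieces*. Their *join* is the polytope of all vectors $(p_i,p_ix_i)_i$, where $p$ is a probability vector and $x_i\in X_i$. Every point of the join is a mixture of points of the pieces. Affine functions prescribed separately on the pieces extend to a linear form on the join. Likewise, biaffine functions on pairs of pieces extend to a bilinear form.

**Lemma 1.** *Let $S,Z$ be joins, let $\omega(s,z)=-\omega(z,s)$ be bilinear, and let $\Delta_n$ be finitely many nonnegative linear forms on each side, all rational. There is a programme 0-(1) with*

$$\pi(w,w')=\omega(w,w')+\min_n\Delta_n(w)-\min_n\Delta_n(w').$$

*At the pair $(w,w')$, the cut offered to the side of $w$ is*

$$\omega(\cdot,w')+\Delta_n-\min_l\Delta_l(w'),$$

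*where $n$ minimizes $\Delta_n(w)$. If the minimizing indices at $w$ and $w'$ are unique, so are the primal and dual solutions of the subproblem.*

**Proof.** Choose $H,A,N,R$ to describe $S$ and $Z$, and a constant $\Gamma$ exceeding every $\Delta_n$ on $Z$. Let $P=0$, $-sLz=\omega(s,z)$, and $Cz=-1-\Gamma$ on $Z$. Take the subproblem

$$\operatorname{Min}\Big\{y'+\sum_n(1+\Delta_n(s))y_n\ \Big|\ \sum_ny_n\ge1,\ \ y'\ge\Gamma-\Delta_n(z)\text{ for all }n,\ \ y',y_n\ge0\Big\}.$$

In a basic optimal solution, $(y_n)$ is a unit vector at an index minimizing $\Delta_n(s)$, and $y'=\Gamma-\min\Delta_n(z)$. The basic optimal multipliers are $1+\min\Delta_n(s)$ and a unit vector at an index minimizing $\Delta_n(z)$. Substitution gives the stated cuts. ∎

**Lemma 2.** *Let $\Lambda$ be an average, with positive weights, of some cuts of a master. Suppose that $\Lambda\le v$ on one piece, that $\Lambda<v$ on all other pieces, and that some point gives every cut a value at least $v$. Then the master has value $v$. Every solution lies in the first piece and makes each averaged cut equal to $v$.*

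**Proof.** At a solution every cut is at least $v$, while $\Lambda\le v$. Hence equality holds for $\Lambda$ and for each averaged cut, and the other pieces have weight zero. ∎

From here on, the letters used for the data and variables of 0-(1) are free for other purposes.

## 2. A RECURRENCE WITH AN UNDECIDABLE SIGNAL

The simulation of machines by piecewise linear recurrences is well known¹². The following particular form is needed. Write $[x]_+=\max(x,0)$.

**Lemma 3.** *There are a set $I=\{5,15,\dots,L\}$ with $L\ge15$, an even period $p$, a residue class $\Sigma$ modulo $p$, rational coefficients $q_{kj}$ of period $p$ in $k$, and rationals $\xi_1,\dots,\xi_{L-1}$, with the following property. For an integer $N\ge0$ put $\xi_0=2^{-N}$ and*

$$\xi_k=\Big[q_{k0}+\sum_{j\in I}q_{kj}\xi_{k-j}\Big]_+\qquad(k\ge L).$$

*Then all $\xi_k$ lie in $[0,1]$, and $\xi_k\in\{0,1\}$ for $k\in\Sigma$. Call $k$ a* signal *if $k\in\Sigma$ and $\xi_k=1$. No $k<L$ is a signal, and it is undecidable, given $N$, whether a signal occurs.*

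**Proof.** Take a register machine, with increments and conditional decrements, whose halting is undecidable when the first register initially holds $N$ and the others hold zero¹³. Let its halting instruction repeat itself and differ from the initial instruction. Represent a configuration by $g$ numbers: $2^{-c}$ for each register of content $c$, beginning with the first, and a 0–1 indicator for each instruction.

For a register value $x$, the bit $[2x-1]_+$ tests for zero. For a bit $b$ and $x\in[0,1]$, negation is $[1-b]_+$ and the product is $bx=[b+x-1]_+$. We can thus form the indicator of each pair (instruction, test outcome), and its products with the register values. The next configuration consists of linear combinations of these. One step of the machine is therefore a fixed list of operations $[\text{affine function}]_+$, all with values in $[0,1]$.

Let $\zeta_0,\dots,\zeta_{n-1}$ be the initial configuration followed by $n-g$ zeros. Continue the sequence by blocks. Each block copies the latest configuration with lag $n$, performs the operations, and writes the next configuration followed by $n-g$ zeros. For large fixed $n$, no lag exceeds $n$.

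Finally put $\xi_{10r}=\zeta_r$ for $r\ge0$, $\xi_{10r-5}=\zeta_r$ for $r\ge1$, and $\xi_k=0$ otherwise. Then $\xi_{10r-5}$ is computed with lags $5,15,\dots,L=10n-5$, and $\xi_{10r}$ is copied with lag 5. Let $p$ be ten times the block length, and let $\Sigma$ consist of the positions $10r$ of the halting indicator. ∎

¹² H. SIEGELMANN and E. SONTAG, *J. Comput. System Sci.* 50 (1995); P. KOIRAN, M. COSNARD and M. GARZON, *Theoret. Comput. Sci.* 132 (1994).
¹³ M. MINSKY, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967, chapters 11 and 14.

## 3. A PROGRAMME ON WHICH TERMINATION IS UNDECIDABLE

**Theorem.** *There are a programme 0-(1), initial prices $s^0$, and initial quantities $z^0$ given by a rational affine function of $2^{-N}$, such that under every schedule:*

i) *if no signal occurs, the process is infinite and neither master reaches the optimal value. All solutions of the masters and of the subproblem are unique, and after the first iteration exactly one column is admissible each time;*

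ii) *if a signal occurs, the process stops, however ties are broken.*

*Consequently termination on this programme is undecidable, and no computable function of the starting pair bounds the length of the terminating runs.*

**Proof.** The masters will take turns to compute the terms $\xi_k$. Each turn, apart from some initial ones, has two iterations. The first makes the subproblem change its basis. In the second, the binding cuts transmit the earlier terms of the recurrence.

### THE PIECES

Let $\lambda=1/10$ and $J=\{1,9\}\cup I$. No two elements of $J$ differ by 2. Put

$$\mu_j=\lambda^{2j}\ \ (j\in J,\ j\ne1),\qquad \mu_1=1-\sum_{j\ne1}\mu_j,\qquad \alpha=\frac{\mu_1}{\mu_9},\qquad d=\lambda^{3L+2},\qquad \delta=\frac d{\alpha+1}.$$

Choose a multiple $m>2L$ of $p$ with $\delta\lambda^{L-m}\ge50$. Write $\ell_a=q_{a0}t+\sum_{j\in I}q_{aj}x_j$. There are four kinds of piece.

- *Working pieces* $W_a$, for $a$ modulo $m$, have coordinates $t,(x_j)_{j\in I},o$, subject to $0\le t\le\lambda^L$, $0\le x_j\le t$, $0\le o\le t$ and $o\ge\ell_a$.
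- *Trial pieces* $T_a$, for $a$ modulo $m$, are intervals $0\le t\le\lambda^L$.
- *Starting pieces* $U_a$, for $1\le a<L$, are the single points $t=\lambda^a$, $x=0$, $o=\lambda^a\xi_a$. The starting piece $U_0$ is the segment $t=1$, $x=0$, $0\le o\le1$.
- Each side has one *final point*, at which $t=0$.

The index $a$ is the *phase*. The side $S$ is the join of the pieces of odd phase and one final point. The side $Z$ is the join of the rest. Working and starting pieces are called *ordinary*.

For $k<L$ let $w_k$ be the point of $U_k$ with $o=\lambda^k\xi_k$. For $k\ge L$ define $w_k\in W_k$ by

$$t=\lambda^k,\qquad x_j=\lambda^k\xi_{k-j},\qquad o=\lambda^k\xi_k.$$

The starting pair is $s^0=w_1$, $z^0=w_0$.

### THE PAYOFF

Put $g_1=t$, $g_9=-\alpha t$, and $g_j=x_j$ for $j\in I$. These forms are an affine basis of the space of linear forms in $(t,x)$. We may therefore fix a rational $\eta\in(0,\frac12]$ so small that, for every $a$ and each $\theta\in\{0,1\}$, there are weights $\nu_j$ with

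$$\sum_{j\in J}\nu_j=1,\qquad \tfrac12\mu_j\le\nu_j\le2\mu_j,\qquad \sum\nu_jg_j=\sum\mu_jg_j-\eta\theta\ell_a.\tag{1}$$

On ordinary pieces let $r=\eta o-\sum\mu_jg_j$. The terms in $t$ cancel, so $|r|\le t/2$. For odd residues modulo $m$ define

$$\begin{aligned}
c_j&=\lambda^j(t+\delta g_j)\quad(j=1,9), & c_j&=\lambda^j(t+\delta o)\quad(j\in I),\\
c_{-1}&=\delta(g_1+r), & c_{-j}&=\delta(g_j+r)+dt\quad(j\in J,\ j\ne1),
\end{aligned}$$

and $c_j=\lambda t/4$ for all other residues. Directly from these formulae,

$$\tfrac12\delta t\le c_j\le1.01\lambda t;\qquad c_j\le\tfrac14\lambda t\ \text{ if }j\not\equiv1;\qquad c_{-j}\ge\tfrac12\lambda^Lt\ \text{ if }j\notin J\pmod m.\tag{2}$$

Moreover, at an ordinary point with $t=\lambda^{k-j}$, where $j$ is a positive odd integer,

$$c_j\ge0.99\lambda^k\ \text{ if }j\in J,\qquad c_j\ge25\lambda^k\ \text{ otherwise.}\tag{3}$$

Indeed, in the second case either $c_j=\lambda t/4$ and $j\ge3$, or $j\ge m-L$ and $c_j\ge\delta t/2$.

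Let $w,w'$ belong to pieces on opposite sides, with phases $a,a'$, and let $j=a-a'$. Primes mark the coordinates of $w'$. Define $\omega$ by antisymmetry and the following table.

| $w$ | $w'$ | $\omega(w,w')$ |
|---|---|---|
| starting | starting, $a'<a$ | $2\lambda^a$ |
| ordinary | ordinary, not both starting | $c_j(w')-c_{-j}(w)$ |
| trial | ordinary | $\beta_j\lambda t'+(\gamma_j-40)t$ |
| trial | trial | $t'-t$ |
| final | ordinary, $a'\notin\Sigma$ | $\lambda t'/4$ |
| final | ordinary, $a'\in\Sigma$ | $\lambda(t'+99o')/4$ |
| final | trial or final | $41t'$ |

Here $(\beta_j,\gamma_j)$ is $(\frac34,1)$ for $j\equiv1$, $(\frac34,-100)$ for $j\equiv3$, and $(\frac12,-1)$ otherwise.

Let $\bar\Delta$ equal $dt$, $40t$, $\delta t/4$ and $0$ on working, trial, starting and final pieces respectively. Apply Lemma 1 with these forms:

- $\Delta_a$, for $a$ modulo $m$, is zero on $W_a$ and $T_a$ and equals $\bar\Delta$ on the other pieces;
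- $\Delta_*$ is zero on the starting pieces and equals $\bar\Delta$ on the others;
- $\Delta_\circ=\delta t/4$ everywhere.

The resulting programme does not depend on $N$. At a point of a piece with $t>0$, exactly one of these forms vanishes.

Put $G_i=\omega(\cdot,w_i)+\bar\Delta$. On a piece of phase $i+j$, or at the final point,

$$\begin{array}{ll}
\text{working:}& G_i=c_j(w_i)-c_{-j}+dt;\\
\text{trial:}& G_i=\beta_j\lambda^{i+1}+\gamma_jt;\\
\text{starting:}& G_i\le3\lambda^{i+1},\text{ and }G_i\le-2\lambda^{i+1}\text{ if }i\ge L-1;\\
\text{final:}& G_i=25\lambda^{i+1}\text{ if }i\text{ is a signal, and }\lambda^{i+1}/4\text{ otherwise.}
\end{array}\tag{4}$$

Only the third line needs explanation. For $i<L$ we have $\bar\Delta\le\lambda^{i+1}$ and $\omega\le2\lambda^{i+1}$, with $\omega=-2\lambda^i$ if $i=L-1$. For $i\ge L$ and $w\in U_a$, (2) and (3) give

$$G_i(w)\le1.01\lambda^{i+1}-\tfrac12c_{i-a}(w)\le(1.01-4.95)\lambda^{i+1}.$$

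### THE INDUCTION

*Claim.* If no $i<k$ is a signal, the process passes through stages $1,\dots,k$. Stage $k$ enters one or two cuts $\omega(\cdot,w_{k-1})+\Delta_n$, with $n\in\{*,k-2,k\}$, on the side of $w_k$. It ends with the unique solution $w_k$ and the value

$$v_k=\omega(w_k,w_{k-1})\in[0.99\lambda^k,\,2\lambda^k].\tag{5}$$

The first iteration performs stages 1 and 2. After a stage $k\ge2$, the side of $w_k$ has payoff equal to its value, while the other side has negative payoff and positive value. The next cut must therefore go to the other side, whatever the schedule.

For $k<L$ the only new cut is $\omega(\cdot,w_{k-1})+\Delta_*$. All cuts of this master equal $2\lambda^k$ at $w_k$. By the table and (4), the new cut is smaller on every other piece. Lemma 2 proves the claim.

Now let $k\ge L$. Every cut made from $w_i$ lies between $\omega(\cdot,w_i)$ and $G_i$. For $k-L\le i\le k-3$ it equals $G_i$ on $W_k$ and $T_k$, because its index $n$ is not $k$ modulo $m$.

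### THE FIRST ITERATION OF A STAGE

The current point is $w_{k-2}$. The new cut thus has $n=k-2$ or $n=*$, and equals $G_{k-1}$ on $W_k$ and $T_k$. Average it with a cut made from $w_{k-3}$, in the ratio $100:1$. By (2) and (4), $100G_{k-1}+G_{k-3}$ is

- identically $150\lambda^k$ on $T_k$;
- at most $125\lambda^k$ on other trial pieces, where the coefficient of $t$ is negative;
- at most $126\lambda^k+(101d-\frac12\lambda^L)t\le126\lambda^k$ on working pieces, since $j$ and $j+2$ cannot both lie in $J$ modulo $m$;
- at most $100\lambda^k$ on starting pieces, and $50\lambda^k$ at the final point.

On $T_k$ the two cuts are $\frac34\lambda^k+t$ and $75\lambda^k-100t$. They meet at $t=\frac{297}{404}\lambda^k$, with value $\frac{150}{101}\lambda^k$. At that point each older cut is at least $\frac12\lambda^{k-4}-140\lambda^k$, which is larger. By Lemma 2 it is the unique solution.

Its payoff against $w_{k-1}$ is $\frac34\lambda^k-39t<-20\lambda^k\le-v_{k-1}$. The other side therefore cannot receive a cut, and the same master must be used again.

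### THE SECOND ITERATION OF A STAGE

The new cut is $F_1=\omega(\cdot,w_{k-1})+\Delta_k$. For each other $j\in J$ let $F_j$ be a cut made from $w_{k-j}$. The definition of the $c_j$ gives, for $w\in W_k$,

$$F_j(w)=\lambda^k+\delta\big(g_j(w_k)-g_j(w)-r(w)\big)\qquad(j\in J).\tag{6}$$

At $w_k$ all these equal $v_k=\lambda^k-\delta r(w_k)$, which satisfies (5). Any other cut made from the same points is at least $v_k$ there. Cuts made from $w_{k-j}$ with $j\notin J$ are at least $24\lambda^k$, by (2) and (3).

Take $\theta=1$ if $\ell_k(w_k)>0$ and $\theta=0$ otherwise, so that $o=\theta\ell_k$ at $w_k$. Let $\Lambda=\sum\nu_jF_j$, with the weights (1) for $a=k$. On $W_k$,

$$\Lambda=v_k-\delta\eta(o-\theta\ell_k)\le v_k.\tag{7}$$

On other pieces, the constant terms in (4) for $j\ne1$ contribute at most $\sum_{j\ge5}6\lambda^{2j}\lambda^{k-j+1}<0.01\lambda^k$. This gives the following bounds.

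- On $W_a$ with $a\not\equiv k$, the constant part is at most $0.26\lambda^k$. Since $m>2L$, the shift by $a-k$ moves some element of $J$ outside $J$ modulo $m$. By (1) and (2), the variable part is then at most $(d-\frac14\lambda^{3L})t\le0$.
- On trial pieces, the constant part is at most $0.76\lambda^k$. The coefficient of $t$ is at most $-1$ in $F_1$ and at most $1$ in the other cuts, so it is negative in $\Lambda$.
- On starting pieces and at the final point, $\Lambda\le0.26\lambda^k$.

By Lemma 2 every solution lies in $W_k$ and makes all the cuts (6) equal to $v_k$. Equality of $F_1$ and $F_9$ forces $t=\lambda^k$. The remaining equalities force $x=x(w_k)$, and (7) fixes $o$. The claim is proved.

If there is no signal, the stages continue for ever and both values decrease to zero through positive numbers. Such an $N$ exists, so the programme has optimal value zero. This proves i).

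### THE EFFECT OF A SIGNAL

Let $k-1$ be the first signal. In the first iteration of stage $k$, both averaged cuts now equal $25\lambda^k$ at the final point $e$, and the older cuts are larger. The bounds on the other pieces are unchanged. So $e$ is the unique solution, and its payoff equals its value.

The other side must then receive the cut $\omega(\cdot,e)+\Delta_{k-1}$, which by the table is at most $-t/100$. All cuts of that side are nonnegative at its own final point. Its value thus becomes zero, and any solution $w^*$ is a mixture of points with $t=0$.

For such a point, the table and (2) give $\omega(w,w^*)\le-\frac12\delta\,t(w)$ for every $w$. Hence

$$\pi(w,w^*)\le\omega(w,w^*)+\Delta_\circ(w)\le0.$$

The side of $w^*$ can never again receive a cut. The first side can receive only the finitely many cuts $\omega(\cdot,w^*)+\Delta_n$. The process therefore stops, which proves ii).

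A test for termination would decide whether a signal occurs, and so would a computable bound on the terminating runs. Lemma 3 excludes both. ∎

## 4. THE CASE OF NO COMMON SUBPROBLEM

Without joining activities or without joining constraints, the process reduces to a finite classical method. The third ingredient that may be removed is the subproblem.

**Theorem.** *Let the subproblem be absent, let $S,Z$ be nonempty rational polytopes, and let the starting pair be rational. Suppose that the schedule and any ties are settled by a given computable rule with rational output. Then it is decidable whether some master ever reaches the optimal value. For runs in which the masters have unique solutions, this event is equivalent to termination.*

**Proof.** Subtract the optimal value from $\phi$, so that both masters have nonnegative values. The payoff $\pi$ is now biaffine. Every cut has the form $\pi(\cdot,w)$, and we say that the point $w$ has been *entered*. A point entered after the first iteration solves its own master. Its payoff against every opposing point entered earlier is therefore at least that master's value.

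If a master has value zero and a unique solution, this solution is an optimal strategy of the game $\pi$, because all optimal strategies solve that master. Unless the process has already stopped, the solution is entered next and closes the gap. This proves the last assertion.

### A CERTIFICATE

Call the sides $X$ and $Y$, in either order. Let $Y_n$ be the polytope of points of $Y$ with nonnegative payoff against all points of $X$ entered up to iteration $n$. It contains the optimal strategies. A *certificate for $X$ at time $n$* consists of a mixture $y$ of points of $Y$ entered up to $n$, a point $y'\in Y_n$, and a number $\rho\ge0$, such that

$$\max_{x\in X}\{\pi(x,y)+\rho\,\pi(x,y')\}\le0.\tag{1}$$

Minimizing the left side is a linear programme in $(y,\rho,\rho y')$. Existence can thus be tested. If there is no certificate, the minimum is attained and is a number $\gamma_n>0$.

Run the process until either a value is zero or both sides have obtained certificates. It remains to show that the second outcome excludes the first, and that one of them occurs.

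### CERTIFICATES EXCLUDE A ZERO VALUE

Suppose both sides have certificates while both values are positive. Consider the first later iteration at which a value, say that of $Y$, becomes zero. By duality, some mixture $\bar x$ of entered points has $\pi(\cdot,\bar x)\le0$ on $Y$.

Take the certificate for $X$, at time $n$. Every $x$ entered since then has $\pi(x,y)>0$, and so $\pi(y',x)>0$ by (1). The earlier points have $\pi(y',x)\ge0$. Since $\pi(y',\bar x)\le0$, the mixture $\bar x$ uses only the earlier points. The value of $Y$ was then already zero at time $n$, a contradiction.

### CERTIFICATES APPEAR IF THE VALUES STAY POSITIVE

Suppose both values stay positive and $X$ never has a certificate. A point is entered only once, and is replaced only when an opposing point is entered. Hence both sides enter infinitely many points. Choose a convergent subsequence $x_1,x_2,\dots$ of points entered after the first iteration, all in the relative interior of one face $F$ of $X$.

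Let $v_k>0$ be the value of the master that produced $x_k$. By duality there is a mixture $\bar y_k$ of previously entered points with $\pi(\cdot,\bar y_k)\le v_k$ on $X$. Equality holds at $x_k$, and therefore on all of $F$. If $y$ is entered strictly between $x_i$ and $x_k$, then

$$\pi(x_k,y)-\pi(x_i,y)\ge v_k.\tag{2}$$

Since the subsequence converges, it follows that $v_k\to0$.

Let $m_k(n)$ be the weight in $\bar y_k$ of the points entered up to time $n$. All later points lie in $Y_n$, so the definition of $\gamma_n$ gives

$$m_k(n)\le v_k/\gamma_n.\tag{3}$$

Choose $x_1,\dots,x_r$ spanning the affine hull of the subsequence. Let $n$ be the time at which $x_r$ is entered, and let $b\in F$ be their barycentre. Given $K>0$, choose $i>r$ so large that $b+K(x_k-x_i)$ lies in their convex hull for all $k\ge i$. Let $n'$ be the time at which $x_i$ is entered.

Every $y$ entered after time $n$ has $\pi(\cdot,y)\le0$ on that convex hull. If it is entered after $n'$ and before $x_k$, then (2) gives $\pi(b,y)\le-Kv_k$. With $\Omega=\max|\pi|$ we obtain

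$$0<v_k=\pi(b,\bar y_k)\le\Omega\,m_k(n)-Kv_k\big(1-m_k(n')\big).$$

Divide by $v_k$, apply (3) at $n$ and at $n'$, and let $k\to\infty$. The result is $K\le\Omega/\gamma_n$. This is impossible, since $K$ was arbitrary. ∎

## 5. SUBLINEAR CONVERGENCE OF SIMULTANEOUS ITERATIONS

A matrix game is the case of 0-(1) in which $S,Z$ are simplices and there is no subproblem.

**Theorem.** *There is a rational skew-symmetric $28\times28$ matrix game with the following property. When both sides start at a certain pure strategy, the masters of the simultaneous process always have unique solutions, and the number of iterations needed for $f-h\le\varepsilon$ is*

$$\Theta\!\left(\frac1{\varepsilon\log^2(1/\varepsilon)}\right)\qquad(\varepsilon\to0).$$

**Proof.** By symmetry, as long as solutions are unique, the two masters have the same cuts, the same solution $w$ and the same value $v$. The payoff at $(w,w)$ is zero. If $v>0$, both masters therefore receive the cut $\pi(\cdot,w)$, and $f-h=2v$.

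In the example, an occasional cut has a very small slope in one coordinate. It forces a long series of short steps in that coordinate, during which the value hardly changes.

### THE GAME

The constants of this section are

$$\lambda=10^{-2},\quad \kappa=\lambda/4,\quad \sigma=\lambda^2,\quad \tau=\lambda^3,\quad \theta_0=0.3\tau,\quad U_0=\theta_0^3.$$

The pieces are a point $O$, at which $u=0$, and nine triangles in coordinates $(u,t)$, indexed by $a$ modulo 3:

$$C_a:\ 0\le t\le\tau,\ \ 0\le u\le\frac{U_0t}{2\tau};\qquad E_a:\ 0\le t\le u\le\frac{U_0}2;\qquad A_a:\ 0\le t\le\theta_0u,\ \ u\le\frac{U_0}2.$$

Enlarge $A_0$ by moving its vertex $\frac12(U_0,\theta_0U_0)$ to $(U_0,\theta_0U_0)$. The join is a simplex with 28 vertices.

For $w=(u,t)$ and $w'=(u',t')$ write $\langle x\rangle_\rho=(1+\rho)x-\rho u$. This equals $u$ exactly when $x=u$. Define:

| $w$ | $w'$ | $\pi(w,w')$ |
|---|---|---|
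| any | $O$ | $u$ |
| any $C$ | any $C$ | $t'-t$ |
| any $E$ | any $C$ | $(1+\kappa)u'-t$ |
| $C_a$ | $A_a$ | $\langle\lambda u'(1+t)\rangle_\sigma$ |
| $E_a$ | $A_a$ | $\langle\lambda u'(1+t)+\lambda t'\rangle_\sigma$ |
| $A_{a+1}$ | $E_a$ | $\langle\lambda u'-\sigma t\rangle_{2\sigma}$ |
| $A_{a+1}$ | $A_a$ | $\langle\lambda^2u'+(1-\sigma)t\rangle_{2\sigma}$ |
| $A_{a+1}$ | $C_a$ | $u'-\kappa u$ |

The reversed pairs are given by antisymmetry. All remaining pairs have $\pi=\kappa(u'-u)$.

### THE SEQUENCE OF POINTS

The run starts at $O$ and continues in periods $e=0,1,\dots$. Period $e$ opens with an *anchor* $(U,\theta U)\in A_e$, where $U=U_e$ and $\theta=\theta_e$. Let $(u',t')$ denote the latest $C$-point. As long as

$$t'-(1+\kappa)u'>\theta,\tag{1}$$

the next point lies in $C_e$ and is defined by

$$u=\lambda U(1+t),\qquad t=t'-u.\tag{2}$$

For the very first $C$-point, the second equation is replaced by $t=\tau$. When (1) fails, the next point lies in $E_e$ and is defined by

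$$u=\lambda U(1+\theta+t),\qquad t=(1+\kappa)u'-u.\tag{3}$$

With this $t$, put $\psi=\theta+t$. The next anchor is given by

$$U_{e+1}=\lambda^2U\big(1+(1-\sigma)\psi\big),\qquad \theta_{e+1}=\frac{\psi}{1+(1-\sigma)\psi}.\tag{4}$$

We check inductively that $0<\theta\le\theta_0$, that $U\le\theta^3$, and that each period contains a $C$-point. Along the $C$-points both $u$ and $t$ decrease, so (1) and (2) give $t>\theta$. The last one in a period has $\theta<t'\le\theta+U$. Solving (3) gives

$$t=\lambda U\,\frac{\kappa+(1+\kappa)t'-\theta}{1+\lambda U},$$

so that $0.2\lambda u\le t\le0.3\lambda u$ at the $E$-point. Hence $\theta\le\psi\le\theta+\theta^3$, and

$$\theta-\theta^2\le\theta_{e+1}\le\theta-\tfrac12\theta^2,\qquad \lambda^2U\le U_{e+1}\le1.01\lambda^2U.\tag{5}$$

This preserves the two inequalities. Also $t'-(1+\kappa)u'>\theta-U>\theta_{e+1}$, so the next period contains a $C$-point. Since $U_e/\theta_e$ decreases, all points lie in their triangles.

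Equality never occurs in (1). To see this, work in the ring of rationals with denominator prime to 3. By induction, $U$, $\theta$, every $u$, and the $t$ of every $E$-point are multiples of 3; the divisors in (2)–(4) are congruent to 1. Every $C$-point therefore has $t\equiv\tau\not\equiv0\pmod3$, so the two sides of (1) are incongruent.

### EACH POINT GIVES EVERY EARLIER CUT AT LEAST ITS OWN $u$

The cut from $O$ equals $u$. For a $C$- or $E$-point, the latest $C$-cut equals $u$, and the earlier $C$-cuts are larger.

For the other pairs, give level $2e$ to the anchor of period $e$, and level $2e+1$ to the other points of that period. From one level to the next, $u$ is multiplied by $\lambda$, to within one per cent. Let $w$ be a point of the run and $w'$ a predecessor.

If their levels differ by at least 3, the table gives $\pi(w,w')\ge\frac12\sigma u'-2u>u$. If they differ by 1 or 2, there are three possibilities:

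- the entry is one of the four in brackets, and equals $u$ by (2)–(4);
- the pair has type $(A_{e+1},C_e)$, and $\pi=u'-\kappa u>u$;
- $w'\in E_e$ and $w\in C_{e+1}\cup E_{e+1}$, and $\pi\ge0.2\lambda u'-2u>u$.

### EACH POINT IS THE UNIQUE SOLUTION

Let $F_A$ and $F_E$ be the cuts from the anchor and the $E$-point of period $e$. Inspection of the table gives, on the pieces,

$$\begin{aligned}
&F_A\le2\lambda U\ \text{ everywhere},\qquad F_A\le0.3\lambda U-\sigma u\ \text{ outside }C_e\text{ and }E_e,\\
&F_E\le0.31\lambda^2U-\kappa u\ \text{ outside }A_{e+1}.
\end{aligned}\tag{6}$$

The first anchor is the unique maximizer of the initial cut $u$. Within a period, let $F_C$ be the latest $C$-cut; it is at most $\tau$ everywhere. Consider the positive combination of cuts

$$F_C+\frac{\sigma u+F_A}{(1+\sigma)\lambda U}.$$

It is identically $1+t'$ on $C_e$, and identically $1+\theta+(1+\kappa)u'$ on $E_e$. By (6) it is less than 1 on all other pieces. The two constants are never equal, and (1) says which is larger. By Lemma 2 every solution lies in the corresponding piece and makes the three cuts equal. These equalities are (2) or (3).

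For the very first $C$-point, omit $F_C$. The combination is then $1+t$ on $C_0$ and less than $1+\tau$ on all other pieces, and Lemma 2 applies again.

After the $E$-point, use the combination $2\sigma u+(1-\sigma)F_E+\sigma F_A$. On $A_{e+1}$ it is identically $(1+2\sigma)U_{e+1}\ge\lambda^2U$. By (6) it is at most $0.33\lambda^2U$ on the other pieces. Lemma 2 gives (4) as the unique solution.

### THE NUMBER OF ITERATIONS

By (5), $\theta_e=\Theta(1/e)$ and $\log(1/U_e)=\Theta(e)$. During period $e$, the coordinate $t$ of the $C$-points falls by $\theta_{e-1}-\theta_e+O(U_{e-1})=\Theta(e^{-2})$, in steps of size $\Theta(U_e)$. The period therefore has $\Theta(e^{-2}/U_e)$ iterations, and throughout it $f-h=\Theta(U_e)$. These lengths grow geometrically. Summing them up to the period in which $U_e$ is of order $\varepsilon$ proves the theorem. ∎

## 6. CONCLUSIONS

With exact solutions, the finiteness of double decomposition cannot be restored by a better rule of transfer between the masters, since the infinite runs of section 3 leave no choice. Nor can the terminating cases be characterized by any effective test, or their length be bounded by any computable function. With a positive tolerance, the simultaneous process admits no bound $c\,\varepsilon^{-a}$ with $a<1$, even if $c$ and $a$ depend on the programme.

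Both examples use masters with activities of their own, that is, the blocks $H$ and $N$ of 0-(1). The case without these blocks is not settled here. It also remains open whether the order found in section 5 is the worst possible for a fixed programme, and whether strictly alternating iterations can be equally slow.
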